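# A SHORT PROOF FOR MIDRANGE AND k-SINGLE LINKAGES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Summary.**

We give a short proof of Křivánek's theorem that, for fixed $k$, the global divisive midrange and $k$-single linkages of $n$ points in the Euclidean plane can be computed in $O(n\log n)$ time. For the midrange and for the $k$-th smallest distance across a cut, the only geometric subroutines are ordinary Delaunay triangulations and farthest neighbors. No higher-order Voronoi diagram, maximum spanning tree or mergeable search tree is needed. The variant with the $k$-th largest distance is also proved, using a known data structure that reports the $m$ farthest points from a query point.

## I. Introduction and background

Let $X$ be a set of $n$ points in the plane, let $|xy|$ denote Euclidean distance, and let $T$ be any minimum spanning tree of $X$. Deleting an edge $e$ of $T$ leaves two components, whose vertex sets $A$ and $B$ are the *sides* of $e$. The *cut* of $e$ consists of all pairs $ab$ with $a\in A$ and $b\in B$. Fix an integer $k\ge 1$. We assume $n>k$, so that every cut has at least $k$ pairs.

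Křivánek [8] generalized single linkage by giving each edge of $T$ a new weight taken from its cut. Lengths are counted with multiplicity, and the new weight is one of the following:

(i) the smallest plus the largest length in the cut (*midrange linkage*);

(ii) the $k$-th smallest length in the cut (*$k$-single linkage*);

(iii) the $k$-th largest length in the cut (the *maximal variant* of $k$-single linkage).

In the *global divisive* strategy these weights are computed once, for the whole of $X$. The problem is thus:

INSTANCE: The set $X$, given by coordinates, and one of the rules (i)–(iii);

OUTPUT: The binary tree of clusters obtained by deleting from $T$ the edge of greatest new weight and recursing in both components. Equal weights are ordered in any fixed way.

The main planar result of [8], Theorem 12, is an $O(n\log n)$ time bound for this problem. Its proof stores cuts in search trees, which are joined and purged of duplicates along $T$, and appeals to order-$k$ Voronoi diagrams. For the midrange, it states without proof that the largest length in a cut is attained by a point and its farthest neighbor. This needs an argument, because it fails for general partitions: split the vertices of a square into its two diagonals. Rule (iii) is not discussed in that proof.

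We know of no later proof, but one can be assembled for (i) and (ii) from the literature. The short pairs of a cut are higher-order Delaunay edges [7,9], which are used for a related clustering problem in [2]. A longest pair belongs to the Euclidean maximum spanning tree, which Monma, Paterson, Suri and Yao [11] construct in $O(n\log n)$ time. Here the first of these constructions is replaced by a coloring argument (Lemma 3), and the second by an observation about two disjoint paths (Lemma 4). That observation also handles (iii).

We work on the real RAM and allow equal distances and degenerate positions. The following published results are used.

**(A)** [12] A Delaunay triangulation $DT(Y)$ of a set $Y$ of $m$ points can be built in $O(m\log m)$ time. It is a plane straight-line graph (a path if $Y$ is collinear) and contains every minimum spanning tree of $Y$. If a circle has no point of $Y$ inside and at least two on it, then two of the points on it are adjacent in $DT(Y)$.

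**(B)** [12] A farthest neighbor $f(x)\in X$ of every $x\in X$ can be found in $O(n\log n)$ total time.

**(C)** [4] After $O(n\log n)$ deterministic preprocessing of $n$ planes in $\mathbb R^3$, the $m$ lowest planes along a vertical line can be reported in $O(\log n+m)$ time, with $m$ given in the query and ties broken arbitrarily. If each $p\in X$ is represented by the plane $z=2\langle p,x\rangle-\|p\|^2$, this reports $m$ points of $X$ farthest from $x$.

Result (C) is needed only for rule (iii). We also use the standard topological fact that two paths in a parallelogram must meet if one joins a pair of opposite sides and the other joins the remaining pair [10].

## II. Reweighting by means of sparse graphs

Call a graph $G$ on $X$ *$k$-short* if, for every edge of $T$, the $k$ smallest lengths in its cut are attained by $k$ distinct pairs of that cut belonging to $G$. Define *$k$-long* in the same way with the largest lengths. Given a sparse graph of either kind, one scan of its edges yields the new weights. For $k=1$ this is the familiar replacement-edge problem, cf. [13], and the contraction method below is folklore.

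LEMMA 1. *Given a $k$-short ($k$-long) graph $G$ with $O(n)$ edges, the $k$-th smallest (largest) lengths of all cuts can be found in $O(n\log n)$ time.*

Proof. A pair $xy$ belongs to the cut of $e$ exactly when $e$ lies on the path of $T$ from $x$ to $y$. Scan the pairs of $G$ by increasing (decreasing) length, and give each pair to those edges of its path that are not yet *full*. An edge becomes full on receiving its $k$-th pair, and the length of that pair is the required value.

To skip full edges, root $T$ and maintain the components of the forest of full edges. Each vertex carries the label of its component, and each component records its highest vertex. Thus the highest vertex $\mathrm{top}(x)$ of the component of $x$ is available in constant time. When two components merge, we relabel the smaller one, so no vertex is relabeled more than $\log_2 n$ times.

For a pair $xy$, run the following steps, and then run them again with $x$ and $y$ exchanged.

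```
1. v := top(x)
2. while v is neither y nor an ancestor of y do
      {a constant-time test, by preorder and postorder numbers}
   2.1 give xy to the edge joining v to its parent p
   2.2 if this edge is now full, merge the components of v and p
   2.3 v := top(p)
```

The two runs visit precisely the non-full edges between $x$ or $y$ and their lowest common ancestor. Each iteration gives a pair to a non-full edge, so the entire scan makes at most $k(n-1)$ iterations. Sorting and relabeling take $O(n\log n)$ time. □

## III. Short and long pairs of cuts

We begin with short pairs. The next lemma is well known, see e.g. [3].

LEMMA 2. *A closed disc containing at least two points of a finite set $Y$ contains both ends of an edge of $DT(Y)$.*

Proof. Shrink the disc about its center as far as possible while keeping at least two points of $Y$. Some $q\in Y$ is now on the boundary, and at most one point of $Y$ is in the interior. If there is such a point, shrink the disc homothetically towards $q$ until that point reaches the boundary. Now apply (A). □

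Consequently, a proper coloring of $DT(Y)$ leaves no such disc monochromatic, an idea used by Even et al. [5]. Iterating it gives distinct colors to all points of any disc that contains few points. Colorings with this property, using fewer colors, are studied in [1]. We use one to isolate the two ends of a short pair.

LEMMA 3. *For fixed $k$, a $k$-short graph with $O(n)$ edges can be built in $O(n\log n)$ time.*

Proof. Start with $X$ as a single class.

```
1. do k times
      for every class Y, color DT(Y) properly with six colors
      and replace Y by its nonempty color classes
2. let G be the union of DT(Y ∪ Z) over all pairs of distinct classes Y, Z
```

A planar graph is six-colored in linear time by repeatedly removing a vertex of degree at most five and coloring greedily in reverse order. There are at most $6^k$ classes, so the size and time bounds follow from (A).

Let $ab$ be a pair of a cut in which fewer than $k$ pairs are strictly shorter than $ab$. It suffices to show that $ab\in G$. Let $D$ be the closed disc with diameter $ab$. For every other point $z\in X\cap D$, both $az$ and $zb$ are shorter than $ab$, and one of them belongs to the cut. Distinct points $z$ give distinct pairs, so $|X\cap D|\le k+1$.

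As long as some class has two points in $D$, Lemma 2 shows that the next round increases the number of classes meeting $D$. After $k$ rounds, therefore, the points of $X\cap D$ lie in distinct classes. If $Y$ and $Z$ are the classes of $a$ and $b$, then $(Y\cup Z)\cap D=\{a,b\}$. By Lemma 2 again, $ab$ is an edge of $DT(Y\cup Z)$. □

For long pairs we use the fact that $T$ has no crossings, which follows from (A).

LEMMA 4. *Let $A,B$ be the sides of an edge of $T$. Let $a,a'$ be distinct points of $A$, and let $b,b'$ be distinct points of $B$. Then some pair of the cut with an end in $\{a,a',b,b'\}$ is strictly longer than $\min(|aa'|,|bb'|)$.*

Proof. Suppose not. The paths $P$ from $a$ to $a'$ and $Q$ from $b$ to $b'$ in $T$ are disjoint subsets of the plane. Let $S$ be the open strip between the perpendiculars to $aa'$ at $a$ and $a'$. Define $S'$ likewise for $bb'$.

By our supposition, $B$ lies in both closed discs of radius $|aa'|$ centered at $a$ and $a'$. By convexity, so does $Q$. Apart from $a$ and $a'$, the intersection of these discs lies in $S$. Hence $Q\subset S$, and symmetrically $P\subset S'$.

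If the strips were parallel, then $a,a'\in S'$ would give $S\subset S'$. This is impossible, since $b\in S$ and $b\notin S'$. So their closures intersect in a parallelogram.

Some subpath of $P$ runs within the closure of $S$ from one boundary line to the other. As it also lies in $S'$, it stays in the parallelogram and joins two opposite sides. Likewise, a subpath of $Q$ stays in the parallelogram and joins the other two sides. Thus $P$ and $Q$ meet, a contradiction. □

The observation stated in [8] now follows at once.

LEMMA 5. *The pairs $xf(x)$, $x\in X$, form a $1$-long graph.*

Proof. Let $ab$, with $a\in A$ and $b\in B$, be a longest pair of a cut. Both $af(a)$ and $bf(b)$ are at least as long as $ab$. If $f(a)\in A$ and $f(b)\in B$, Lemma 4 gives a pair of the cut longer than $ab$. Hence one of $af(a)$, $bf(b)$ belongs to the cut, and it is a longest pair there. □

For rule (iii) we take two steps from each end instead of one.

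LEMMA 6. *For fixed $k$, a $k$-long graph with $O(n)$ edges can be built in $O(n\log n)$ time.*

Proof. Let $F$ join each $x\in X$ to its $2k-1$ farthest points. Obtain $G$ from $F$ by also joining each $x$ to its $\deg_F(x)+2k-1$ farthest points. If a requested number exceeds $n-1$, take all other points. The degrees in $F$ sum to $O(kn)$, so the size and time bounds follow from (C).

Consider a cut with sides $A,B$ that is not wholly contained in $G$. Let $ab$, with $a\in A$ and $b\in B$, be its longest pair missing from $G$, and put $d=|ab|$. It suffices to show that $G$ contains $k$ pairs of the cut of length at least $d$.

Suppose it contains fewer, and let $W$ be the set of their ends. Then $|W|\le 2k-2$, and:

(a) a pair of $G$ of length at least $d$ with an end outside $W$ does not belong to the cut;

(b) a pair of the cut longer than $d$ belongs to $G$, and so has both ends in $W$.

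Since $ab\notin G$, the point $a$ was joined to $\deg_F(a)+2k-1$ points at distance at least $d$. At least $2k-1$ of them are not adjacent to $a$ in $F$. Among these choose $a'\notin W$.

Since $aa'\notin F$, the point $a'$ was joined in $F$ to $2k-1$ points at distance at least $|aa'|\ge d$. Among these choose $a''\notin W$.

By (a), both $a'$ and $a''$ lie in $A$. In the same way we find $b',b''\in B\setminus W$ with $|b'b''|\ge d$. Lemma 4, applied to $a',a'',b',b''$, gives a pair of the cut that is longer than $d$ and has an end outside $W$. This contradicts (b). □

## IV. The linkage algorithms in the plane

THEOREM 1 ([8, Theorem 12]). *Let $k$ be fixed. For $n>k$ points in the Euclidean plane, the global divisive midrange linkage and both variants of the global divisive $k$-single linkage can be computed deterministically in $O(n\log n)$ worst-case time on the real RAM.*

Proof. If $T$ is not given, obtain it from $DT(X)$ by Kruskal's algorithm. For rule (i), the smallest length in the cut of $e$ is the length of $e$ itself, by minimality of $T$. The largest is found by (B) and Lemmas 5 and 1. For rule (ii) use Lemmas 3 and 1, and for rule (iii) use Lemmas 6 and 1.

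The hierarchy is then built as in ordinary single linkage [6]. Start from singletons and insert the edges of $T$ in increasing order of new weight. At each insertion, merge the two components as in Lemma 1 and create a parent node for their two clusters. The inserted edge is the heaviest edge of the subtree it creates, so the divisive procedure splits that subtree into exactly these two components. We therefore obtain the required hierarchy in a further $O(n\log n)$ time. □

## V. Concluding remarks

With the dependence on $k$ made explicit, the proofs give $O(6^k n\log n)$ time for rule (ii) and $O(kn\log n)$ time for rule (iii). The exponential factor does not affect the theorem, in which $k$ is fixed, as it is in [8]. For large $k$, higher-order Voronoi diagrams [7,9] are a faster source of short pairs.

The lemmas use very little about $T$. The proof of Lemma 3 applies to every partition of $X$ into two nonempty parts, and Lemmas 4–6 need only that $T$ is a plane straight-line tree. Theorem 1 therefore holds for any given spanning tree of this kind. For the midrange, the smallest lengths are then supplied by Lemmas 3 and 1 with $k=1$.
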